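\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,tcolorbox}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\bm{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\dv}{div}

\title{Generalizing Clinical Trials by Time Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized clinical trials (RCTs) with \textit{strict} exclusion criteria never sample part of the clinical population. Methods such as Synthesized Difference in Differences recover the conditional average treatment effect (CATE) for the excluded by giving the bias of an observational study a parametric form. We show that the RCT can suffice on its own if it measures the covariates once more at follow-up. We let the covariates evolve under each treatment as an unknown reversible diffusion, with no parametric or analytic restrictions. Any eligible set of positive measure then identifies the CATE for everyone. Our main result is that exclusion costs only a constant factor. With $m$ patients per arm, $d$ covariates and smoothness $s\geq5$, the minimax rate over the entire population is $m^{-s/(2s+d)}$, exactly as in a trial that excludes no one. A closed form algorithm attains the same exponent for every $s\geq2$, even when patients progress at hidden speeds. Without reversibility, identification still holds for an open and dense set of smooth diffusions.
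\end{abstract}

\section{Introduction}

Randomized clinical trials (RCTs) remove confounding, but only among the patients they recruit. A typical protocol turns away anyone whose symptoms are too severe or whose laboratory values fall outside a narrow range. Such criteria are \textit{strict}, because an ineligible patient has probability zero of entering the trial. Physicians must treat these patients anyway, so they need the conditional average treatment effect (CATE) in a region that the RCT never sampled.

Investigators usually fill the gap with observational data. Synthesized Difference in Differences (SDD), introduced by Strobl and Lasko \cite{SDD}, fits four regression functions to outcomes recorded before and after treatment in routine care. It assumes that the CATE is a linear combination of the four and learns three coefficients from the RCT. The assumption carries the trial's result to the excluded patients, but it constrains the confounding exactly where no experiment can check it. Dropping it appears hopeless, since a non-parametric regression says little about points far from the data. We nevertheless pursue the following goal:
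\begin{tcolorbox}
\textbf{Objective.} Estimate the CATE for excluded patients at the same rate as a trial that had recruited them, without a parametric model and without restricting the confounding in routine care.
\end{tcolorbox}

SDD uses two time steps to remove confounding. We use the same two time steps to remove selection bias. Exclusion criteria restrict where a patient starts but not where the patient ends, so a trial of mild disease records some transitions from mild to severe. If the dynamics are reversible, then these reveal the transitions from severe to mild up to an unknown weight. The weight remains to be found, as do the transitions from severe to severe, which no participant makes in either direction. We prove that diffusion dynamics determine both. We also prove that the unobserved transitions depend on the observed ones in a \textit{Lipschitz} manner, so that extrapolation is no harder than interpolation up to a constant.

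Section \ref{sec_PO} sets up the potential outcomes, and Section \ref{sec_RW} reviews earlier work. Section \ref{sec_dyn} describes the dynamics. Section \ref{sec_TRR} identifies the CATE and introduces the Time Reversed Regression (TRR) algorithm. Section \ref{sec_cost} contains the main results on the cost of exclusion. Section \ref{sec_irr} treats irreversible dynamics, and Section \ref{sec_concl} concludes. We defer all but the first proof to the Appendix.

\section{Potential Outcomes}\label{sec_PO}

A patient presents with $d$ covariates $\X_0$, such as symptom scores or laboratory values, and receives a binary treatment $T$. Under treatment $t$, the same covariates take the value $\X_1(t)$ at follow-up, and the patient has the outcome $Y(t)\in[0,1]$. The covariates range over $\Omega=[0,1]^d$. We identify opposite faces of the cube to avoid boundary terms, and we comment on reflecting boundaries in Section \ref{sec_id}. The CATE is
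\[
f=g_1-g_0,\qquad g_t(x)\triangleq\E(Y(t)\mid \X_0=x).
\]
We want $f$ on all of $\Omega$, but the RCT recruits from a measurable subset $\cS$:
\begin{assumption}\label{as_excl}
(Strict exclusion) In the RCT, $\X_0$ has a density $q$ that vanishes outside $\cS$ and satisfies $\rho\leq q\leq1/\rho$ on $\cS$ for some $\rho>0$.
\end{assumption}
\noindent The set $\cS$ thus has volume at least $\rho$. It may have any shape, and $\rho$ may be arbitrarily small. We next impose the usual consequence of randomizing treatment and selecting on $\X_0$ alone:
\begin{assumption}\label{as_unc}
(Unconfoundedness) The arms of the RCT are independent. Arm $t$ contains $m$ i.i.d.\ samples of $(\X_0,\X_1(t),Y(t))$ whose conditional law given $\X_0$ is that of the clinical population.
\end{assumption}
\noindent We also require the outcome to reflect the state of the patient at follow-up:
\begin{assumption}\label{as_read}
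(Readout) We have $\E(Y(t)\mid\X_0,\X_1(t))=r_t(\X_1(t))$ for an unknown measurable function $r_t$.
\end{assumption}
\noindent This holds automatically when the outcome is one of the scores in $\X_1(t)$. Let $p_t(x,y)$ denote the density of $\X_1(t)$ at $y$ given $\X_0=x$, and $P_t$ the integral operator with this kernel. Then $g_t=P_tr_t$. We analyze one arm at a time and usually drop $t$.

We write $\|\cdot\|$ for the $L^2(\Omega)$ norm of a function and for the corresponding operator norm. The Hilbert--Schmidt norm $\|\cdot\|_\HS$ of an operator is the $L^2$ norm of its kernel. Adjoints refer to Lebesgue measure, functions also act as multiplication operators, and $\Pi$ multiplies by the indicator of $\cS$. In this notation, the RCT reveals $\Pi P$ and $\Pi g$, and we seek $g$.

\section{Related Work}\label{sec_RW}

A first group of methods reweights or standardizes the RCT to the target population (e.g., \cite{Wen}). These methods require every patient to have a positive probability of participation, which strict exclusion criteria rule out.

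A second group corrects an observational estimate using finitely many parameters. The 2Step algorithm assumes that the bias is linear in known features \cite{Kallus}. SDD combines four observational regression functions \cite{SDD}, and Optimum in Convex Hulls mixes the pre- and post-treatment regression functions with constant weights \cite{OCH}. Our assumptions neither imply nor follow from theirs. We restrict the course of the disease, and we leave the confounding arbitrary.

A third group extrapolates a regression function directly. Bounds on derivatives give intervals that widen with the distance from the data \cite{Pfister}. Noise added before a monotone link allows extrapolation as far as the noise reaches \cite{Shen}, and a known measurement error creates overlap in a latent variable \cite{Eckles}. These last two works share our view of noise as a source of information. Eligibility here however depends on the true state of the patient, and the law of the noise is unknown and varies with the state.

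The closest mathematics concerns diffusions observed at a fixed lag. Hansen and Scheinkman study identification from the full transition operator \cite{HS}. Gobet, Hoffmann and Rei{\ss} obtain minimax rates in one dimension \cite{GHR}. Nickl \cite{Nickl} and Alberti et al.\ \cite{Alberti} obtain stability estimates and rates for a scalar diffusivity in higher dimensions. All of these works observe transitions that start throughout the state space. Albeverio and Marinelli recover a drift from transitions observed outside a domain, but they use arbitrarily short lags \cite{AM}. We know of no earlier stability estimate or minimax rate for a single lag and a restricted set of starting points.

We borrow several tools. Our completion formula is a regularized Nystr\"om extension \cite{WS}; see \cite{WP} for the uniqueness of positive semi-definite completions. We control it with the spectral inequality of Jerison and Lebeau \cite{JL}, in the form that Burq and Moyano \cite{BM} derive from a theorem of Logunov and Malinnikova \cite{LM}. Testing a semigroup on finitely many eigenfunctions comes from \cite{Nickl,Alberti}, which also prove lower bounds similar to ours. Recovering an operator from solutions with spanning derivatives comes from \cite{BU}, and Section \ref{sec_irr} uses the commutation identity of \cite{HS}.

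\section{Disease Dynamics}\label{sec_dyn}

\subsection{Reversible Diffusions}

We model the covariates between the two visits as a diffusion with generator
\begin{equation}\label{eq_gen}
Lu=\mu^{-1}\dv(\mu a\nabla u).
\end{equation}
The patient drifts in the landscape $-\log\mu$ while fluctuating with covariance $2a(x)$. Fix an integer $s\geq2$ and a bound $B\geq2$. Let $\mathcal{D}_s$ contain the generators \eqref{eq_gen} for which $a$ is symmetric, $a\succeq I/B$, and the entries of $a$ and $\nabla\log\mu$ have weak derivatives of orders $0,\dots,s-1$ bounded by $B$. The scale of $\mu$ does not affect $L$, so we normalize $\int_\cS\mu=1$.

\begin{assumption}\label{as_dyn}
(Reversible dynamics) We have $\X_1(t)=Z^t(U_t)$, where $Z^t$ is a diffusion started at $\X_0$ with an unknown generator in $\mathcal{D}_s$. The hidden speed $U_t\geq1/B$ has an unknown law and is independent of $(\X_0,Z^t)$.
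\end{assumption}
\noindent The choice $U_t=1$ gives an ordinary diffusion. The two arms may have unrelated generators. Patients need not start in equilibrium, so they can improve or worsen on average. Physicians in routine care may moreover prescribe according to $U_t$ or any other predictor of the future. For example, they may treat the patients who progress fastest, which produces the non-parallel slopes that motivated SDD.

From here on, $c$ and $C$ denote positive constants that depend only on $d,s,B$ and $\rho$ and may change between lines. Standard heat kernel bounds give $1/C_0\leq p\leq C_0$ for one such constant $C_0$. Reversibility means that the kernel
\begin{equation}\label{eq_J}
J(x,y)\triangleq\mu(x)p(x,y)
\end{equation}
is symmetric. It is also positive semi-definite.

\subsection{The Role of Time}

Assumption \ref{as_dyn} does not place $f$ in a class of functions that can be continued from their values on $\cS$. Both the follow-up covariates and the constancy of the dynamics over time matter:
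\begin{proposition}\label{prop_no}
Consider a model satisfying Assumptions \ref{as_excl}--\ref{as_dyn} with $U_0=U_1=1$. Let $\Psi_\tau$ be the flow of any smooth vector field that vanishes on $\cS$. Then $f\circ\Psi_1$ is the CATE of (a) a model satisfying the same assumptions with a larger $B$ and the same RCT law of $(\X_0,Y(t))$, and (b) a model with time varying diffusions and the same RCT law of $(\X_0,\X_1(t),Y(t))$.
\end{proposition}
\begin{proof}
In each arm, start the original diffusion $Z$ at $\Psi_1(\X_0)$ and generate the outcome as for a patient with this baseline. For (a), let the covariates at time $\tau$ be $\Psi_1^{-1}(Z(\tau))$; a smooth change of coordinates preserves the form \eqref{eq_gen}. For (b), let them be $\Psi_{1-\tau}^{-1}(Z(\tau))$, which ends at $Z(1)$. Both processes start at $\X_0$ and have mean outcome $g(\Psi_1(\X_0))$. The stated RCT laws do not change because $\Psi_1$ is the identity on $\cS$.
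\end{proof}

\section{Time Reversed Regression}\label{sec_TRR}

\subsection{Identification}\label{sec_id}

The symmetry of $J$ gives $p(x,y)/p(y,x)=\mu(y)/\mu(x)$. Integrating over $\cS$ yields
\begin{equation}\label{eq_mu}
\frac{1}{\mu(x)}=\int_\cS\frac{p(x,y)}{p(y,x)}\,dy\qquad\text{for }x\in\cS.
\end{equation}
The RCT therefore identifies the rows $M\triangleq\Pi J$ and the block $A\triangleq\Pi J\Pi$. Reversing time gives the columns $M^*=J\Pi$, which are functions on the whole population. These pieces determine everything else:
\begin{theorem}\label{thm_id}
(Identification) Under Assumptions \ref{as_excl}--\ref{as_dyn}, the operators $M^*(A+\lambda)^{-1}M$ converge in norm to $J$ as $\lambda\downarrow0$. The RCT hence identifies $p$ on $\Omega\times\Omega$ and the CATE on $\Omega$. In particular, with limits taken in $L^2(\Omega)$,
\begin{equation}\label{eq_id}
g=\frac{\lim_{\lambda\downarrow0}M^*(A+\lambda)^{-1}\Pi(\mu g)}{\lim_{\lambda\downarrow0}M^*(A+\lambda)^{-1}\Pi\mu}.
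\end{equation}
\end{theorem}

The same proof applies to reflected diffusions on a smooth bounded connected domain, because \cite[Theorem 1]{BM} supplies the required inequality \eqref{eq_spec} there for Lipschitz $a$ and $\mu$. On an interval, every generator $au''+bu'$ with Lipschitz $a>0$ and bounded $b$ has the form \eqref{eq_gen}, with $\mu=a^{-1}\exp\int b/a$. Reversibility is thus automatic for a single bounded severity score.

\subsection{The Algorithm}

We turn Equation \eqref{eq_id} into TRR in Algorithm \ref{alg_TRR}. The numerator and denominator are kernel ridge regressions whose kernel is learned from the transitions in the trial. Like SDD, TRR fits a linear combination of estimated functions on $\cS$ and evaluates it elsewhere. TRR however uses one function $\widehat p(x,\cdot)$ for every eligible starting point $x$.

\begin{algorithm}[h]
\KwIn{RCT data, ridge parameter $\lambda\in(0,1]$}
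\KwOut{$\widehat f=\widetilde g_1-\widetilde g_0$ on $\Omega$, after running the lines below in each arm}
Estimate $p$ on $\cS\times\Omega$ and $g$ on $\cS$, and clip the estimates $\widehat p,\widehat g$ to $[1/C_0,C_0]$ and $[0,1]$\label{alg_first}\\
Substitute $\widehat p$ into \eqref{eq_mu} to get $\widehat\mu$, and set $\widehat M(x,y)=\widehat\mu(x)\widehat p(x,y)$; both are zero for $x\notin\cS$\\
Let $\widehat A$ be the positive semi-definite operator closest to $\widehat M\Pi$ in $\|\cdot\|_\HS$\\
Divide $\widehat M^*(\widehat A+\lambda)^{-1}(\widehat\mu\widehat g)$ by $\widehat M^*(\widehat A+\lambda)^{-1}\widehat\mu$ and clip to $[0,1]$ to get $\widetilde g$; use $0$ where the denominator vanishes
\caption{Time Reversed Regression}\label{alg_TRR}
\end{algorithm}

\subsection{Consistency}

Let $\delta=\|\widehat p-p\|_{L^2(\cS\times\Omega)}+\|\widehat g-g\|_{L^2(\cS)}$ denote the error of Line \ref{alg_first} among the eligible patients.
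\begin{theorem}\label{thm_rate}
(Convergence rate) Under Assumptions \ref{as_excl}--\ref{as_dyn}, TRR satisfies
\begin{equation}\label{eq_stab}
\|\widetilde g-g\|\leq Ce^{C\sqrt{\log(1/\lambda)}}\,(\lambda+\delta^2/\lambda).
\end{equation}
With the series estimators described in the proof and $\lambda=m^{-s/(2s+d)}$, we have for $m\geq2$
\[
\E\|\widehat f-f\|\leq m^{-s/(2s+d)}e^{C\sqrt{\log m}}.
\]
\end{theorem}
\noindent The last factor grows more slowly than any power of $m$. Inequality \eqref{eq_stab} is deterministic, so it also covers mild misspecification. If the true $p$ and $g$ lie within $L^2$ distance $\delta_0$ of a model satisfying our assumptions, then the choice $\lambda=\delta+\delta_0$ gives an error of at most $(\delta+\delta_0)^{1-o(1)}$.

\section{The Cost of Exclusion}\label{sec_cost}

For ordinary diffusions with a few more derivatives, we can remove the extra factor altogether. The key fact is that two diffusions cannot differ much more on the whole population than they do on the eligible patients:
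\begin{theorem}\label{thm_lip}
(Lipschitz extrapolation) Let $s\geq5$, and let $\cS$ be any measurable set of volume at least $\rho$. For all $L,L'\in\mathcal{D}_s$, the transition operators $P=e^L$ and $P'=e^{L'}$ satisfy
\[
\|P-P'\|_\HS\leq C\,\|\Pi(P-P')\|_\HS.
\]
\end{theorem}
\noindent The densities are bounded above and below. The Hellinger distance between any two laws of $(\X_0,\X_1(t))$ is therefore the same, up to a constant factor, whether or not the trial imposes exclusion criteria. This leads to our main conclusion:
\begin{theorem}\label{thm_mm}
(Minimax rate) Let $s\geq5$, and fix any $\cS$ and $q$ satisfying Assumption \ref{as_excl}. For all sufficiently large $m$,
\[
c\,m^{-s/(2s+d)}\leq\inf_{\widehat f}\,\sup\,\E\|\widehat f-f\|\leq C\,m^{-s/(2s+d)},
\]
where the supremum ranges over the models satisfying Assumptions \ref{as_unc}--\ref{as_dyn} with $U_0=U_1=1$. The upper bound uses only the RCT. The lower bound holds even if $\cS=\Omega$ and the estimator also knows the law of $(\X_0,T,\X_1(T),Y(T))$ in an observational study with unknown confounding and treatment probabilities in $[c,1-c]$.
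\end{theorem}
\noindent This is the classical rate for estimating a function with $s$ derivatives \textit{inside} the support of the data \cite{Stone}. Recruiting the excluded patients and collecting unlimited confounded data can thus improve the worst case error by no more than a constant factor.

\section{Irreversible Dynamics}\label{sec_irr}

Reversibility is a real restriction when $d\geq2$, since it forbids a net circulation among the covariates. Identification typically survives without it. Let $\mathcal{L}$ contain all generators $\sum a_{ij}\partial_i\partial_j+\sum b_i\partial_i$ on $\Omega$ with smooth coefficients and positive definite $a$, equipped with the $C^\infty$ topology.
\begin{theorem}\label{thm_irr}
(Generic identification) Let $\cS$ be open and non-empty. There is an open and dense set of $L\in\mathcal{L}$ such that $\Pi e^{L'}=\Pi e^L$ implies $L'=L$ for every $L'\in\mathcal{L}$.
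\end{theorem}
\noindent The RCT also identifies $r_t$, because $\X_1(t)$ has a positive density on $\Omega$. It hence identifies the CATE on $\Omega$ under Assumptions \ref{as_excl}--\ref{as_read} whenever both arms follow such generators for one unit of time. We claim no rate in this setting, and we do not know whether the CATE is identified for the remaining generators.

\section{Conclusion}\label{sec_concl}

A trial that measures its covariates before and after treatment can determine the CATE for the patients it excludes. Under reversible diffusion dynamics, it does so at the minimax rate of a fully inclusive trial. The result concerns exclusion on covariates that fluctuate, such as severity or blood pressure, and does not cover exclusion on age or genotype. The constants may also be very large when few patients cross the eligibility boundary during follow-up, and we have not evaluated TRR empirically. Within these limits, investigators can trade assumptions about hidden confounding for assumptions about disease progression by repeating their eligibility measurements at the final visit.

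\appendix
\section{Proofs}

\subsection{Preliminaries}

Each $L\in\mathcal{D}_s$ is self-adjoint on $L^2(\mu)$, and $c\leq\mu\leq C$. Let $\varphi_1,\varphi_2,\dots$ be an orthonormal basis of $L^2(\mu)$ with $-L\varphi_j=\nu_j\varphi_j$ and non-decreasing $\nu_j$. We write $H^k$ for the Sobolev spaces on $\Omega$. The following standard facts hold uniformly over $\mathcal{D}_s$.
\begin{enumerate}
\item[(F1)] We have $1+\nu_j\asymp j^{2/d}$, by min-max comparison with the Laplacian.
\item[(F2)] Elliptic regularity \cite[Chapters 6 and 8]{GT} gives $\|u\|_{H^2}\asymp\|(1-L)u\|$, and so $\|u\|_{H^{-2}}\asymp\|(1-L)^{-1}u\|$ by duality. It also bounds $\|\varphi_j\|_{H^s}$ and $\|\mu\varphi_j\|_{H^s}$ by $C(1+\nu_j)^C$. The same bound holds for $\|\varphi_j\|_{C^4}$ if $s\geq5$.
\item[(F3)] The kernel of $e^{\tau L}$ lies in $[1/C_0,C_0]$ for $\tau\geq\min(1/B,1/4)$. This follows from the Gaussian bounds of \cite{Aronson} at the smallest such $\tau$ and from the semigroup property thereafter.
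\end{enumerate}
Averaging over the hidden speed gives $1/C_0\leq p\leq C_0$ and
\begin{equation}\label{eq_exp}
p(x,y)=\sum_j\gamma_j\varphi_j(x)\varphi_j(y)\mu(y),\qquad 0<\gamma_j\triangleq\E e^{-\nu_jU}\leq e^{-\nu_j/B}.
\end{equation}
Define $P^{1/2}\varphi_j=\sqrt{\gamma_j}\varphi_j$ and $R=\mu P^{1/2}\mu^{-1/2}$. Then $R^*=\mu^{1/2}P^{1/2}$, so $J=RR^*$ and $\operatorname{tr}J\leq C$.

\begin{lemma}\label{lem_obs}
There is a function $K(\lambda)=Ce^{C\sqrt{\log(1/\lambda)}}\geq1$ such that, for all $\lambda\in(0,1]$ and $v\in L^2(\Omega)$,
\[
\|Rv\|^2\leq K(\lambda)\big(\|\Pi Rv\|^2+\lambda\|v\|^2\big).
\]
\end{lemma}
\begin{proof}
We first show that every $u=\sum_{\nu_j\leq\Lambda^2}u_j\varphi_j$ obeys
\begin{equation}\label{eq_spec}
\|u\|\leq Ce^{C\Lambda}\|\Pi u\|.
\end{equation}
This is the inequality of \cite{BM}. We repeat the short derivation because we need uniform constants.

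We use the following case of \cite[Theorem 5.1]{LM}. Let $\Phi$ solve $\dv(\mathsf{a}\nabla\Phi)=0$ on $\mathcal{O}=(-2,2)^{d+1}$, where $\mathsf{a}$ is symmetric, uniformly elliptic and Lipschitz. If $E\subseteq[0,1]^d$ has volume at least $\rho/2$, then
\[
\sup_{[0,1]^d\times\{0\}}|\nabla\Phi|\leq C\Big(\sup_{E\times\{0\}}|\nabla\Phi|\Big)^{\alpha}\Big(\sup_{\mathcal{O}}|\nabla\Phi|\Big)^{1-\alpha},
\]
where $C$ and $\alpha\in(0,1)$ depend only on $d$, $\rho$ and the ellipticity and Lipschitz constants.

Extend all functions periodically. Take $\Phi(x,z)=\sum u_j\varphi_j(x)\sinh(\sqrt{\nu_j}z)/\sqrt{\nu_j}$, reading the last factor as $z$ if $\nu_j=0$. This solves the equation with $\mathsf{a}=\mu\operatorname{diag}(a,1)$, and $|\nabla\Phi(x,0)|=|u(x)|$. Interior estimates bound $\sup_{\mathcal{O}}|\nabla\Phi|$ by $C\|\Phi\|_{L^2((-3,3)^{d+1})}\leq Ce^{3\Lambda}\|u\|$. By Markov's inequality, $E=\{x\in\cS:u(x)^2\leq2\|\Pi u\|^2/\rho\}$ has volume at least $\rho/2$. Hence $\|u\|\leq C\|\Pi u\|^\alpha(e^{3\Lambda}\|u\|)^{1-\alpha}$, which gives \eqref{eq_spec}.

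Now $Rv=\mu\sum\sqrt{\gamma_j}v_j\varphi_j$ with $\sum v_j^2=\|v\|^2$. Set $\Lambda^2=B\log(1/\lambda)$ and write $Rv=\mu(u+u')$, where $u$ collects the terms with $\nu_j\leq\Lambda^2$. Then $\|u'\|\leq C\sqrt\lambda\|v\|$ by \eqref{eq_exp}, and \eqref{eq_spec} yields $\|Rv\|\leq Ce^{C\Lambda}(\|\Pi Rv\|+\|u'\|)$.
\end{proof}

\begin{lemma}\label{lem_ny}
Let $W=(A+\lambda)^{-1}M$, $N=I-W$ and $K=K(\lambda)$. Then $W=\Pi W$ and
\[
\|W\|\leq\sqrt K,\qquad\|R^*N\|\leq\sqrt{\lambda K},\qquad\|J-M^*W\|\leq\lambda K.
\]
Suppose further that $\|v\|\leq1$, that $\widehat A\succeq0$, and that $\|\widehat M-M\|$, $\|\widehat A-A\|$ and $\|\widehat b-Mv\|$ are at most $\epsilon$. Then
\begin{equation}\label{eq_pert}
\|\widehat M^*(\widehat A+\lambda)^{-1}\widehat b-Jv\|\leq K(\lambda+3\epsilon+4\epsilon^2/\lambda),
\end{equation}
where the right side is the product of $K$ and the sum.
\end{lemma}
\begin{proof}
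Let $G=R^*\Pi R$. Lemma \ref{lem_obs} states that $\|R(G+\lambda)^{-1/2}\|\leq\sqrt K$, and clearly $\|\Pi R(G+\lambda)^{-1/2}\|\leq1$. Since $(A+\lambda)\Pi R=\Pi R(G+\lambda)$, we have
\[
W=\Pi R(G+\lambda)^{-1}R^*,\qquad R^*N=\lambda(G+\lambda)^{-1}R^*,\qquad J-M^*W=JN=\lambda R(G+\lambda)^{-1}R^*.
\]
The first claims follow.

Next put $w=Wv$ and $\widehat w=(\widehat A+\lambda)^{-1}\widehat b$. Then
\begin{align*}
(\widehat A+\lambda)(\widehat w-w)&=\widehat b-Mv-(\widehat A-A)w,\\
(A+\lambda)(\widehat w-w)&=\widehat b-Mv-(\widehat A-A)\widehat w.
\end{align*}
The first identity gives $\|\widehat w\|\leq\sqrt K(1+2\epsilon/\lambda)$. The second gives $\|M^*(\widehat w-w)\|\leq\sqrt K\epsilon(1+\|\widehat w\|)$, because $M^*=W^*(A+\lambda)$. Adding $\|(\widehat M-M)^*\widehat w\|\leq\epsilon\|\widehat w\|$ and $\|M^*w-Jv\|\leq\lambda K$ proves \eqref{eq_pert}.
\end{proof}

\subsection{Identification and Convergence}

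\begin{proof}[Proof of Theorem \ref{thm_id}]
The RCT identifies $p$ on $\cS\times\Omega$ and $g$ on $\cS$. It therefore identifies $\Pi\mu$, $M$ and $A$ by \eqref{eq_mu}. Lemma \ref{lem_ny} gives $\|J-M^*(A+\lambda)^{-1}M\|\leq\lambda K(\lambda)\to0$. We then recover $\mu=J1$ and $P=\mu^{-1}J$. Equation \eqref{eq_id} follows from $g=Jr/J1$, $Mr=\Pi(\mu g)$ and $M1=\Pi\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_rate}]
Both $p$ and $\widehat p$ lie in $[1/C_0,C_0]$, so \eqref{eq_mu} gives $\widehat\mu\leq C$ and $\|\widehat\mu-\Pi\mu\|\leq C\delta$. Hence $\|\widehat M-M\|_\HS$ and $\|\widehat\mu\widehat g-Mr\|$ are at most $C\delta$. So is $\|\widehat A-A\|_\HS$, because projection onto a closed convex set is a contraction. Let $n_1$ and $n_2$ denote the numerator and denominator of TRR. Applying \eqref{eq_pert} with $v=r$ and $v=1$, and using $2\delta\leq\lambda+\delta^2/\lambda$, we obtain
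\[
\|n_1-\mu g\|+\|n_2-\mu\|\leq CK(\lambda)\cdot(\lambda+\delta^2/\lambda).
\]
We also have $|\widetilde g-g|\leq(2/\mu)(|n_1-\mu g|+|n_2-\mu|)$ pointwise. This follows from $|n_1/n_2-g|=|n_1-n_2g|/n_2$ where $n_2\geq\mu/2$, and from $|\widetilde g-g|\leq1$ elsewhere. We have proved \eqref{eq_stab}.

We now specify Line \ref{alg_first}. Let $\psi_1,\psi_2,\dots$ be the real trigonometric basis ordered by frequency, and let $p_{jk}$ be the coefficient of $\psi_j(x)\psi_k(y)$ in $p$. By \eqref{eq_exp}, (F1) and (F2), we have $\sum(jk)^{2s/d}p_{jk}^2\leq C$ and $\|g\|_{H^s}\leq C$. Set $n=\lceil m^{d/(2s+d)}\rceil$. For each $k\leq n$, regress $\psi_k(\X_1)$ on $\{\psi_j(\X_0):j\leq n/k\}$ by least squares, and truncate the fit $\widehat p_k$ at $\pm\sqrt2$. Let $\widehat p(x,y)=\sum_{k\leq n}\widehat p_k(x)\psi_k(y)$. Obtain $\widehat g$ by regressing $Y$ on $\{\psi_j(\X_0):j\leq n\}$.

For a bounded response, truncated least squares on $\ell$ functions has expected squared $L^2(q)$ error at most $C\ell\log m/m$ plus eight times the squared approximation error \cite[Theorem 11.3]{GKKW}. Clipping only reduces the error. Summing over $k$ gives
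\[
\E\delta^2\leq C\frac{n(1+\log n)\log m}{m}+Cn^{-2s/d}\leq C\lambda^2\log^2m.
\]
The conclusion follows by taking expectations in \eqref{eq_stab} for both arms.
\end{proof}

\subsection{Lipschitz Extrapolation}

Assume here that $s\geq5$ and $U=1$, and mark the objects belonging to $L'$ with a prime. Put $F=J'-J$ and $\eta=\|F\|_\HS$. Since $\mu'-\mu=F1$ and the kernels are bounded,
\begin{equation}\label{eq_easy}
\|\mu'-\mu\|\leq\eta,\qquad\|P'-P\|_\HS\leq C\eta.
\end{equation}
Taking square roots of operators is not a Lipschitz operation in general. The next lemma shows that it is for diffusions. We call the vector of derivatives of orders $0$, $1$ and $2$ at a point the \textit{jet} of a function.

\begin{lemma}\label{lem_half}
We have $\|R'-R\|_\HS\leq C\eta$.
\end{lemma}
\begin{proof}
\textit{Step 1: eigenfunctions.} Let $D=L'-L$ and $\tau\in[1/4,1]$. Since $D\varphi_j=(L'+\nu_j)\varphi_j$, the spectral theorem gives
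\[
(e^{\tau L'}-e^{\tau L})\varphi_j=h_j(-L')D\varphi_j,\qquad h_j(\nu)=\int_0^\tau e^{-z\nu-(\tau-z)\nu_j}\,dz.
\]
We have $ce^{-\nu_j}\leq(1+\nu)h_j(\nu)\leq C$ for all $\nu\geq0$. By (F2),
\begin{equation}\label{eq_two}
ce^{-\nu_j}\|D\varphi_j\|_{H^{-2}}\leq\|(e^{\tau L'}-e^{\tau L})\varphi_j\|\leq C\|D\varphi_j\|_{H^{-2}}.
\end{equation}
Taking $\tau=1$ and using \eqref{eq_easy} shows that $\|D\varphi_j\|_{H^{-2}}\leq Ce^{\nu_j}\eta$.

\textit{Step 2: locality.} We replace $e^{\nu_j}$ by a polynomial. Fix finitely many smooth functions $\bar\chi_i$ whose jets span the space of all jets at every point of $\Omega$. For $\tau\leq1$, the parabolic Schauder estimate \cite{Krylov} bounds $e^{\tau L}\bar\chi_i$ in $C^{2,1/2}$, while $\|e^{\tau L}\bar\chi_i-\bar\chi_i\|_\infty\leq\tau\|L\bar\chi_i\|_\infty$. By interpolation, $e^{\tau L}\bar\chi_i\to\bar\chi_i$ in $C^2$ as $\tau\to0$, uniformly over $\mathcal{D}_s$. For fixed $\tau$, the eigenfunction expansion of $e^{\tau L}\bar\chi_i$ converges in $C^4$, again uniformly, by (F1) and (F2).

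We can therefore fix a small $\tau$ and truncate the expansions after $C$ terms to obtain functions $\chi_i$ with $\|\chi_i\|_{C^4}\leq C$, whose matrix of jets $\mathsf{X}(x)$ satisfies $\mathsf{X}\mathsf{X}^\top\succeq cI$ everywhere. Step 1 gives $\|D\chi_i\|_{H^{-2}}\leq C\eta$.

For $u\in C^4$, let $\theta(x)$ be $\mathsf{X}^\top(\mathsf{X}\mathsf{X}^\top)^{-1}$ applied to the jet of $u$ at $x$. Then $\|\theta_i\|_{C^2}\leq C\|u\|_{C^4}$. Moreover $Du=\sum_i\theta_iD\chi_i$, because $Du(x)$ is a linear function of the jet of $u$ at $x$. Multiplication by a $C^2$ function is bounded on $H^{-2}$, so $\|Du\|_{H^{-2}}\leq C\eta\|u\|_{C^4}$. In particular,
\begin{equation}\label{eq_poly}
\|D\varphi_j\|_{H^{-2}}\leq C(1+\nu_j)^C\eta.
\end{equation}

\textit{Step 3: symmetry.} Let $Q=e^{L/4}$ and $Q'=e^{L'/4}$, and write $\approx$ for equality up to $C\eta$ in Hilbert--Schmidt norm. By \eqref{eq_two} and \eqref{eq_poly},
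\[
\|(Q'-Q)Q\|_\HS^2\leq C\sum_je^{-\nu_j/2}\|(Q'-Q)\varphi_j\|^2\leq C\eta^2.
\]
Thus $Q'Q\approx Q^2$, and $QQ'\approx Q'^2$ by exchanging the two models. By (F3) and \eqref{eq_easy}, we may also exchange $\mu$ and $\mu'$ next to a factor $Q$ or $Q'$. Reversibility gives $\mu Q=Q^*\mu$ and $\mu'Q'=Q'^*\mu'$. Hence
\[
\mu Q^2\approx\mu'Q'Q=Q'^*\mu'Q\approx Q'^*\mu Q,\qquad\mu'Q'^2\approx\mu QQ'=Q^*\mu Q'.
\]
The two right-most operators are adjoints of each other, and the two left-most are self-adjoint. It follows that $\mu Q^2\approx\mu'Q'^2$. These operators have bounded kernels, and $\|\mu^{-1/2}-\mu'^{-1/2}\|\leq C\eta$. We conclude that $R=\mu Q^2\mu^{-1/2}\approx R'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_lip}]
Let $\epsilon=\|\Pi F\|_\HS$. Equation \eqref{eq_mu} gives $\epsilon\leq C\|\Pi(P-P')\|_\HS$, so by \eqref{eq_easy} it suffices to prove $\eta\leq C\epsilon$. Theorem \ref{thm_id} covers $\epsilon=0$.

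Take $W$ and $N$ from Lemma \ref{lem_ny} and expand
\[
F=W^*F+FW-W^*FW+N^*FN.
\]
Since $W=\Pi W$ and $F$ is self-adjoint, the first three terms have total Hilbert--Schmidt norm at most $3K(\lambda)\epsilon$. For the last term, write $F=R\Gamma^*+\Gamma R^*+\Gamma\Gamma^*$ with $\Gamma=R'-R$. Then
\[
\|N^*FN\|_\HS\leq2\|R^*N\|\,\|N\|\,\|\Gamma\|_\HS+\|N\|^2\|\Gamma\|_\HS^2.
\]
We have $\|N\|\leq2\sqrt{K(\lambda)}$. Lemmas \ref{lem_ny} and \ref{lem_half} therefore give a constant $C_1$, independent of $\lambda$, such that
\[
\eta\leq3K(\lambda)\epsilon+C_1K(\lambda)\big(\sqrt\lambda+\eta\big)\eta.
\]
Because $K(\lambda)\sqrt\lambda\to0$, we can fix $\lambda_0$ with $C_1K(\lambda_0)\sqrt{\lambda_0}\leq1/4$. We obtain $\eta\leq6K(\lambda_0)\epsilon$ whenever $\eta\leq\eta_0\triangleq1/(4C_1K(\lambda_0))$.

It remains to remove the condition on $\eta$. For $\epsilon\leq1$, apply \eqref{eq_pert} with $\lambda=\epsilon$, $\widehat M=M'$, $\widehat A=A'$ and $\widehat b=M'v$. Together with $\|J'-M'^*W'\|\leq\epsilon K(\epsilon)$, this yields $\|F\|\leq9\epsilon K(\epsilon)$. Hence
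\[
\eta^2\leq\|F\|(\operatorname{tr}J+\operatorname{tr}J')\leq C\epsilon K(\epsilon).
\]
There is thus a constant $\epsilon_0>0$ such that $\epsilon\leq\epsilon_0$ implies $\eta\leq\eta_0$. If instead $\epsilon>\epsilon_0$, then $\eta\leq C\leq C\epsilon/\epsilon_0$.
\end{proof}

\subsection{The Minimax Rate}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm_mm}]
By \eqref{eq_exp}, (F1) and (F2), every transition density has the form $\sum_j\omega_ju_j(x)v_j(y)$, with fixed weights $\omega_j=Ce^{-cj^{2/d}}$ and with $u_j,v_j$ in the unit ball of $H^s$. For every $\epsilon>0$, this ball has an $\epsilon$-net in $L^2$ with log-cardinality at most $C\epsilon^{-d/s}$ \cite{BS}. Approximate $u_j$ and $v_j$ to accuracy $\epsilon/\sqrt{\omega_j}$. The total error is at most $2\epsilon\sum\sqrt{\omega_j}$, and the total log-cardinality is at most $C\epsilon^{-d/s}\sum\omega_j^{d/(2s)}$. The class of transition densities therefore has an $\epsilon$-net, consisting of members of the class, with log-cardinality at most $C\epsilon^{-d/s}$.

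Take $\epsilon=m^{-s/(2s+d)}$. On the first half of an arm, choose $\widehat p$ from the net to minimize the sample average of
\[
\ell(p')=\int p'(\X_0,y)^2dy-2p'(\X_0,\X_1).
\]
The variable $\ell(p')-\ell(p)$ is bounded. Its mean is $\iint q(x)(p'-p)^2$, and its variance is at most $C$ times its mean. Bernstein's inequality and a union bound hence give
\[
\E\|\Pi(\widehat P-P)\|_\HS^2\leq C(\epsilon^2+\epsilon^{-d/s}/m)\leq C\epsilon^2.
\]
Theorem \ref{thm_lip} upgrades this to $\E\|\widehat P-P\|_\HS\leq C\epsilon$.

On the second half, estimate $g(x)$ by the sample average of $\widehat p(x,\X_1)Y/\widehat p(\X_0,\X_1)$. Given $\widehat p$, this average has variance at most $C/m$ and mean
\[
\int\widehat p(x,y)r(y)\int q(x')\frac{p(x',y)}{\widehat p(x',y)}\,dx'\,dy.
\]
The mean differs from $\widehat Pr(x)$ by at most $C\|\widehat P-P\|_\HS$, and $\|\widehat Pr-g\|\leq\|\widehat P-P\|_\HS$. The expected error in each arm is thus at most $C(\epsilon+m^{-1/2})\leq C\epsilon$.
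\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm_mm}]
\textit{Construction.} Fix the control arm, and let $Y(1)=r(\X_1(1))$ with $r(x)=(1+\sin2\pi x_1)/2$. Let $1/h$ be the smallest multiple of $8$ above $m^{1/(2s+d)}$. Tile the slab $\{0\leq x_1\leq1/8\}$ by $n=h^{-d}/8$ cubes $z_i+[0,h]^d$. Let $\chi=\partial_1^s\chi_0$ for a non-zero $\chi_0\in C_c^\infty((0,1)^d)$. For $\sigma\in\{0,1\}^n$, put
\[
\zeta_\sigma(x)=\kappa h^s\sum_i\sigma_i\chi\Big(\frac{x-z_i}{h}\Big),\qquad L_\sigma u=\dv\big((1+\partial_1\zeta_\sigma)\nabla u\big).
\]
Then $L_\sigma\in\mathcal{D}_s$ for a small constant $\kappa$. Write $P_\sigma=e^{L_\sigma}$ and $g_\sigma=P_\sigma r$, and use the subscript $\circ$ for $\sigma=0$.

\textit{Closeness.} Let $\mathcal{G}_\sigma=(1-L_\sigma)^{-1}$. The resolvent identity and two integrations by parts give
\[
\langle(\mathcal{G}_\sigma-\mathcal{G}_\circ)u,v\rangle=\int\zeta_\sigma\,\partial_1(\nabla\mathcal{G}_\circ u\cdot\nabla\mathcal{G}_\sigma v),
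\]
so $\|\mathcal{G}_\sigma-\mathcal{G}_\circ\|\leq C\kappa h^s$ by (F2). Let $(\nu_j,\varphi_j)$ and $(\nu_k',\varphi_k')$ be eigenpairs of $-L_\circ$ and $-L_\sigma$, orthonormal in $L^2(\Omega)$. The derivative of $e^{-\nu}$ with respect to $1/(1+\nu)$ is at most $Ce^{-\nu/2}$. The mean value theorem therefore gives
\[
\langle(P_\sigma-P_\circ)\varphi_j,\varphi_k'\rangle^2\leq C(e^{-\nu_j}+e^{-\nu_k'})\langle(\mathcal{G}_\sigma-\mathcal{G}_\circ)\varphi_j,\varphi_k'\rangle^2.
\]
Summing over $j$ and $k$ yields $\|P_\sigma-P_\circ\|_\HS\leq C\kappa h^s$. Since $p_\circ\geq1/C_0$, the Kullback--Leibler divergence of the RCT under $\sigma$ from the RCT under $\circ$ is at most $Cm\kappa^2h^{2s}\leq C\kappa^2n$.

\textit{Separation.} Suppose that $\sigma$ and $\sigma'$ differ in at least $n/8$ places, and let $\zeta=\zeta_\sigma-\zeta_{\sigma'}$. Integration by parts gives
\begin{equation}\label{eq_sep}
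\int(g_\sigma-g_{\sigma'})L_{\sigma'}\zeta=\int\partial_1\zeta\,\nabla\zeta\cdot\nabla g_\sigma+\int\zeta\,(L_\sigma g_\sigma-L_{\sigma'}g_{\sigma'}).
\end{equation}
The functions $g_\sigma$ and $L_\sigma g_\sigma$ are bounded in $H^s$ by (F1) and (F2). Since $\zeta$ is $\partial_1^s$ of a function bounded by $C\kappa h^{2s}$, the last integral is at most $C\kappa h^{2s}$ in absolute value.

Next, $\|\nabla(g_\sigma-g_\circ)\|^2\leq C\|g_\sigma-g_\circ\|\leq Ch^s$ by interpolation. The function $g_\circ=(1+e^{-4\pi^2}\sin2\pi x_1)/2$ depends only on $x_1$ and has derivative at least $c$ on the slab. The middle integral in \eqref{eq_sep} is hence at least $\kappa^2h^{2s-2}(c-Ch^{s/2})$. Finally $\|L_{\sigma'}\zeta\|\leq C\kappa h^{s-2}$. We conclude that $\|g_\sigma-g_{\sigma'}\|\geq c\kappa h^s$ for large $m$.

The Varshamov--Gilbert bound supplies $2^{n/8}$ vectors $\sigma$ that differ pairwise, and from zero, in at least $n/8$ places. For small $\kappa$, Fano's method \cite[Lemma 2.9 and Theorem 2.5]{Tsy} then bounds the minimax risk below by $ch^s$.

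\textit{Observational data.} Let $\X_0$ be uniform in the population, and let the two arms' potential trajectories and outcomes be independent given $\X_0$. Given all of these, let $T=1$ in routine care with probability
\[
\pi\,\frac{p_\circ(\X_0,\X_1(1))}{p_\sigma(\X_0,\X_1(1))}\in[c,1/2],\qquad\pi\triangleq\frac{1}{2C_0^2}.
\]
The treated records then have the sub-density $\pi p_\circ(x,y)$, and the untreated records have $1-\pi$ times the fixed control law. The observational law does not depend on $\sigma$, so knowing it does not change the bound.
\end{proof}

\subsection{Irreversible Dynamics}

\begin{proof}[Proof of Theorem \ref{thm_irr}]
The kernel $p$ of $e^L$ is smooth. Its derivatives depend continuously on $L\in\mathcal{L}$ and analytically along line segments in $\mathcal{L}$, by the perturbation theory of analytic semigroups \cite[Chapter IX]{Kato} and elliptic regularity.

\textit{Step 1: if $v$ is a distribution and $e^{\tau L}v=0$ on $\cS$ for some $\tau>0$, then $v=0$.} The function $u(z,x)=e^{zL}v(x)$ is analytic in $z>0$. Its derivatives $\partial_z^ku(\tau,\cdot)=L^ku(\tau,\cdot)$ all vanish on the open set $\cS$, so $u=0$ on $(0,\infty)\times\cS$. A solution of a parabolic equation with smooth coefficients on a connected space that vanishes on an open cylinder vanishes everywhere at the same times \cite{SS}. Hence $u=0$, and letting $z\to0$ gives $v=0$.

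\textit{Step 2: a linear criterion.} Let $\mathcal{N}(L)$ be the space of differential operators $D$ of order at most two, with smooth real coefficients, such that
\[
D1=0,\qquad D_xp(x,y)=D_y^*p(x,y)\quad\text{on }\cS\times\Omega.
\]
The backward and forward Kolmogorov equations show that $\mathcal{N}(L)$ contains every $L'\in\mathcal{L}$ with $\Pi e^{L'}=\Pi e^L$, including $L$. Suppose that $\dim\mathcal{N}(L)=1$. Then any such $L'$ equals $\theta L$ for some $\theta>0$. Step 1 with $\tau=\min(\theta,1)$ gives $e^{|\theta-1|L}=I$. This forces $\theta=1$, because the semigroup is compact at positive times. It remains to show that $\dim\mathcal{N}(L)=1$ on an open and dense set.

\textit{Step 3: reduction to finite dimensions.} For each $y$, the jets at $y$ of the functions $p(x,\cdot)$, $x\in\cS$, span the space of all jets. Otherwise a non-zero combination of derivatives of the point mass at $y$ would contradict Step 1. By compactness, finitely many points $x_1,\dots,x_n\in\cS$ suffice for all $y$ and for all $L$ near a given compact segment in $\mathcal{L}$.

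Given a vector $\xi=(\xi_{i\beta})$ indexed by $i\leq n$ and multi-indices $|\beta|\leq2$, solve the equations
\[
D_y^*p(x_i,y)=\sum_\beta\xi_{i\beta}\,\partial_x^\beta p(x_i,y),\qquad i=1,\dots,n,
\]
by least squares for the coefficients of $D^*$ at each $y$. This defines a smooth operator $D_\xi$ that is linear in $\xi$. Every $D\in\mathcal{N}(L)$ equals $D_\xi$, where $\xi$ lists the coefficients of $D$ at the $x_i$. So $\mathcal{N}(L)$ is isomorphic to the space of $\xi$ for which $D_\xi$ belongs to $\mathcal{N}(L)$ and has the coefficients $\xi$ at the $x_i$.

These conditions are linear equations in $\xi$. Their coefficients are rational functions of derivatives of $p$ with non-vanishing denominators. We have $\dim\mathcal{N}(L)=1$ exactly when some minor of size $\dim\xi-1$ is non-zero, which is an open condition. If it holds at one operator $L_\star$, then by analyticity it fails at only finitely many points of the segment from any $L$ to $L_\star$. A single example thus proves density.

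\textit{Step 4: an example.} Let $\mathcal{K}\subset\mathbb{Z}^d$ consist of the coordinate vectors and their sum. Put $w(x)=\kappa\sum_{k\in\mathcal{K}}\cos(2\pi k\cdot x)$ and $L_\star=\Delta+2\nabla w\cdot\nabla$. Then $e^wL_\star e^{-w}=\Delta-V$ with $V=\Delta w+|\nabla w|^2$. For small $\kappa>0$, the Fourier coefficients of $V$ on $\mathcal{K}$ are non-zero.

The kernel of $e^{L_\star}$ is real analytic, by its eigenfunction expansion and \cite{KN}. Any $D\in\mathcal{N}(L_\star)$ therefore has analytic coefficients by Step 3, and its defining identity extends to $\Omega\times\Omega$. In other words, $D$ commutes with $e^{L_\star}$. The operators $e^{L_\star}$ and $L_\star$ have the same eigenspaces because $L_\star$ is reversible. So $D$ preserves these eigenspaces and commutes with $L_\star$.

Write $e^wDe^{-w}=\operatorname{tr}(\alpha\nabla^2)+b\cdot\nabla+b_0$ with $\alpha$ symmetric, and equate its commutator with $\Delta-V$ to zero. The third order terms say that $v^\top\alpha(x)v$ is constant along lines of direction $v$. Such lines are dense in $\Omega$ for almost every $v$, so $\alpha$ is constant. The second order terms then say the same about $b(x)\cdot v$, so $b$ is constant. The remaining terms give
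\[
\nabla b_0=-\alpha\nabla V,\qquad b\cdot\nabla V=0.
\]
Taking Fourier coefficients, every $k\in\mathcal{K}$ is an eigenvector of $\alpha$ and is orthogonal to $b$. Hence $\alpha=\theta I$ for some $\theta$, $b=0$, and $b_0+\theta V$ is constant. Since $D1=0$, we conclude that $D=\theta L_\star$. Thus $\dim\mathcal{N}(L_\star)=1$.
\end{proof}

\end{document}
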